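\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PI}{\widetilde{\mathbb{P}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hk}{\rho_{t,s}}
\newcommand{\hka}{\hat{\rho}_{t,s}}

\begin{document}

\title{Heat Kernel Pagerank on Large Graphs Takes
$\tilde\Theta(t+t/(\epsilon k)^2)$ Rounds in the $k$-Machine Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Heat Kernel Pagerank on $k$ Machines}
\institute{}
\maketitle

\begin{abstract}
When a graph is spread over $k$ machines, its heat kernel pagerank can be
estimated by passing random walk tokens one step at a time. We show that on
large undirected graphs this method is essentially optimal. Consider $n$
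vertices, $k\ge2$ machines, a diffusion parameter $t\ge1$ and an error bound
$\epsilon$ below an absolute constant, with $t,k,1/\epsilon\le n^{1/1000}$. We
prove that the round complexity is $t+t/(\epsilon k)^2$ up to factors
polylogarithmic in $n$. For $t\ge\log^5n$, the lower bound holds for the value
at a single vertex of a graph of diameter at most $\sqrt t$. In particular, the
bound stated by Chung and Simpson, which does not depend on $t$, cannot hold for
all $t$. We also show that, for $\log^2n\le t\le n^{1/1000}$, a streaming
algorithm with $n^{1/1000}$ bits of memory needs $\Omega(t/\log n)$ passes to
sample the endpoint of a $t$-step walk on an undirected graph. The main tool is
a two-party lower bound, on both rounds and bits, for layered graphs whose
layers are hidden from the players.
\end{abstract}

\section{Introduction}

Graphs that are too large for one computer are commonly processed by hashing
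their vertices to a number of machines. The cost of a computation is then
dominated by communication. The $k$-machine model~\cite{KNPR} measures this cost
in rounds, with one short message per link in each round.

Heat kernel pagerank~\cite{Chung} is the distribution of a random walk from a
seed vertex whose length is Poisson with mean $t$. Chung and Simpson~\cite{CS}
use it to find local clusters in distributed networks. They estimate it to
within $\epsilon$ by passing $O(\epsilon^{-3}\log n)$ tokens, and they state a
bound of $\tilde O(1/(\epsilon^3k))$ rounds on $k$ machines for every $t$. The
appeal of such a bound is that it depends only polylogarithmically on the size
of the graph. We ask for the best bound of this kind.

The main issue is the dependence on $t$, since a search for a cluster of Cheeger
ratio $\phi$ uses $t$ of order at least $1/\phi$. In~\cite{CS} the walks are cut
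off after $O(\log\epsilon^{-1}/\log\log\epsilon^{-1})$ steps. This is harmless
for bounded $t$, but in general the tokens must take about $t$ steps.

There is good reason to hope that a different algorithm needs only about
$\sqrt t$ rounds. On an undirected graph, a walk of $t$ steps rarely ends
farther than $O(\sqrt{t\log n})$ from its start~\cite{Carne}. Moreover, the heat
kernel is approximated by a polynomial of degree $\tilde O(\sqrt t)$ in the
transition matrix~\cite{OSV}.

We prove that there is no such acceleration when $t$, $k$ and $1/\epsilon$ are
at most a small power of $n$. Up to logarithmic factors, the machines must pay
for $t$ successive steps, and they must also send a message for every step of
each of $1/\epsilon^2$ walks. Our hard graphs have about $\sqrt t$ layers, and
the answer is found in the last layer. An algorithm that knew the layers could
go straight there. We show that an algorithm with limited communication finds
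its way no faster than a random walk.

\subsection{Related Work}

The $k$-machine model is due to Klauck et al.~\cite{KNPR}, who obtain lower
bounds from communication complexity under random partitions (see
also~\cite{CCM}). Pandurangan, Robinson and Scquizzato~\cite{PRS} prove that
computing the PageRank of all vertices, with a constant reset probability, takes
$\tilde\Theta(n/k^2)$ rounds. Their lower bound method needs a large output,
whereas our bound concerns one number. Our upper bound adapts their treatment of
vertices that hold many tokens.

Lower bounds on rounds usually come from pointer chasing~\cite{NW}, as does the
bound for random walks in the CONGEST model in~\cite{NDP}. Chasing pointers
along a path costs only as many rounds as the path has edges. Used in this way,
it cannot give much more than $\sqrt t$ for our problem.

For graph streams, Das Sarma, Gollapudi and Panigrahy~\cite{DGP} simulate $t$
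steps in $O(\sqrt t)$ passes with $\tilde O(n)$ memory. Jin~\cite{Jin} proves
one-pass lower bounds, and Chen et al.~\cite{Chen} prove multi-pass lower bounds
for directed graphs. We know of no earlier bound that is nearly linear in $t$,
for polynomially long walks on undirected graphs, on either passes or
$k$-machine rounds.

The closest work in technique is that of Fei, Minzer and Wang on streaming
Max-Cut and other constraint satisfaction problems~\cite{FMW,FMW2}. We take from
them the plan of refining a protocol by density-restoring partitions~\cite{GPW}
and analyzing the resulting rectangles by global
hypercontractivity~\cite{KLLM,KLM}. Their theorems say that a planted structure
cannot be detected with fewer than $n^{\Omega(1)}$ bits. In our problem the
hidden labels \emph{can} be learned with little communication, and the task is
to determine the cost. For this we control the depth of the structure that a
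protocol exposes, as well as the posterior distribution of its labels.

\section{The Setting and Our Contributions}

\subsection{Models of Computation}

\subsubsection{The $k$-machine model} The input is a connected simple undirected
graph on $n$ vertices. Each vertex is placed independently on a uniformly random
one of $k\ge2$ machines, its \emph{home}. The home of a vertex knows the IDs and
homes of its neighbors. In one round, each machine may send $O(\log n)$ bits to
each other machine. Local computation is free. Success probabilities are over
the partition and the coins of the algorithm, and our lower bounds allow shared
coins.

\subsubsection{The streaming model} The edges are presented in an arbitrary
fixed order. An algorithm with bounded memory may read them in several passes.

\subsection{Heat Kernel Pagerank}

Let $P$ be the transition matrix of the simple random walk and let $\chi_s$ be
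the indicator row vector of a seed $s$. The \emph{personalized heat kernel
pagerank} (PHKPR) is
\[
\hk=\sum_{j\ge0}e^{-t}\frac{t^j}{j!}\,\chi_sP^j .
\]
In the \emph{PHKPR problem} of~\cite{CS}, the home of each vertex $v$ outputs a
value $\hka(v)$ such that
\[
(1-\epsilon)\hk(v)-\epsilon\le\hka(v)\le(1+\epsilon)\hk(v),
\]
with $\hka(v)=0$ only if $\hk(v)\le\epsilon$. Our lower bounds use only the
consequence $|\hka(v)-\hk(v)|\le2\epsilon$, at one specified vertex.

\subsection{Our Results}

Throughout, $\gamma=1/1000$, $n$ is sufficiently large, and $\log$ has base $2$.
A tilde hides factors polylogarithmic in $n$. The main result is the following.

\begin{theorem}\label{thm:lower}
Let $2\le k\le n^\gamma$, $n^{-\gamma}\le\epsilon\le1/10$ and
$\log^5n\le t\le n^\gamma$. Suppose a $k$-machine algorithm solves the PHKPR
problem with probability at least $2/3$ on every $n$-vertex graph of diameter at
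most $\sqrt t$. Then its number of rounds is
\[
\Omega\left(\frac{t}{\log^4n}\left(1+\frac1{\epsilon^2k^2}\right)\right).
\]
\end{theorem}

Token passing matches both terms.

\begin{theorem}\label{thm:upper}
For $t,k,1/\epsilon\le n$, the PHKPR problem can be solved with probability at
least $1-1/n$ in
$O\big((t+\log n)(1+\frac1{\epsilon^2k^2})\log n\big)$ rounds.
\end{theorem}

A short separate argument covers small $t$, and gives the complete answer in our
range of parameters.

\begin{theorem}\label{thm:tight}
There is a constant $\epsilon_0>0$ with the following property. For
$2\le k\le n^\gamma$, $n^{-\gamma}\le\epsilon\le\epsilon_0$ and
$1\le t\le n^\gamma$, the round complexity of solving the PHKPR problem with
probability at least $1-\epsilon$ is
$\tilde\Theta\big(t+\frac{t}{\epsilon^2k^2}\big)$.
\end{theorem}

Thus for bounded $t$ the term $1/(\epsilon^3k)$ of~\cite[Theorem~7]{CS} improves
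to $1/(\epsilon k)^2$, and no further. For large $t$ that theorem does not hold
as stated: with $k$ and $\epsilon$ constant and $t=n^\gamma$, every algorithm
needs polynomially many rounds.

The same graphs show that the saving in passes of~\cite{DGP} requires
polynomially large memory, even for undirected graphs. Note that $t$ passes
suffice with $O(\log n)$ bits.

\begin{theorem}\label{thm:stream}
Let $\log^2n\le t\le n^\gamma$. Suppose a streaming algorithm with $n^\gamma$
bits of memory samples the endpoint of a $t$-step walk from a given vertex, to
within total variation distance $1/10$, on every connected undirected $n$-vertex
graph. Then it makes $\Omega(t/\log n)$ passes.
\end{theorem}

We have not optimized $\gamma$. Some restriction of this kind is needed, since
one machine can always collect the whole graph. Our bounds concern the PHKPR
problem, and we make no claim about clustering algorithms that avoid it.

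\section{Computing Heat Kernel Pagerank with Tokens}\label{sec:upper}

Algorithm~\ref{alg:tokens} uses tokens that carry no state, so a group of tokens
can be sent as a count. Let $K$ be a Poisson variable with mean $t$.

\begin{algorithm}[ht]
\caption{TokenPHKPR}\label{alg:tokens}
\textbf{input:} a graph on $k$ machines, a seed $s$, parameters $t$ and
$\epsilon$\\
\textbf{output:} a value $\hka(v)$ for each vertex $v$
\begin{algorithmic}[1]
\State place $r=\lceil8\epsilon^{-2}\ln n\rceil$ active tokens at $s$
\For{$j=0,\dots,\lceil6t+6\log n\rceil$}
  \State deactivate each active token with probability $\Pr[K=j\mid K\ge j]$
  \State call a vertex \emph{heavy} if it has at least $k$ active tokens, and
  \emph{light} otherwise
  \State each active token at a light vertex picks a random neighbor; each
  machine sends one count per destination vertex
  \State each active token at a heavy vertex $v$ picks the home of a random
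  neighbor; the home of $v$ sends one count per machine, and that machine moves
  each of these tokens to a random neighbor of $v$ among its own vertices
\EndFor
\State if $C_v$ tokens are at $v$, output $\hka(v)=\max\{0,\,C_v/r-\epsilon/2\}$
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:upper}]
For every fixed partition, the tokens perform independent walks of Poisson
length. Since $\Pr[K\ge a]\le2^{-a}$ for $a\ge6t$, some walk is cut short with
probability at most $rn^{-6}$. By Hoeffding's inequality,
$|C_v/r-\hk(v)|\le\epsilon/2$ for all $v$ except with probability $O(n^{-3})$.
Then $\hk(v)-\epsilon\le\hka(v)\le\hk(v)$, as required.

The walks are independent of the partition. Fix them, and consider one iteration
and the link from machine $i$ to machine $i'$. Reveal which vertices have home
$i$. There are at most $r/k$ heavy vertices in all, and a light vertex has fewer
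than $k$ active tokens. By Chernoff bounds, machine $i$ has $O(r/k^2+\log n)$
heavy vertices, and its light vertices send tokens to $O(r/k+k\log n)$
destinations. Each destination outside $i$ has home $i'$ independently with
probability $1/(k-1)$. So the link carries $O(r/k^2+\log n)$ counts except with
probability $n^{-6}$. Allot this many rounds to each iteration, and take a union
bound over links and iterations.
\end{proof}

\section{Two-Party Communication with Hidden Layers}\label{sec:comm}

\subsection{The Problem}

Let $p$ be a large integer. In this section $o(1)$ refers to $p\to\infty$,
uniformly in the other parameters. Let $L\ge2$ be even and let $N\ge1$. A
\emph{label} is an element of $\Lambda=\{0,1\}\times\{0,\dots,L\}$. Its two
coordinates are its \emph{side} and its \emph{height}. Put $\lambda=|\Lambda|$
and assume $\lambda,N\le p^{1/4}$. Let $Q$ be the symmetric Markov chain on
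$\Lambda$ that keeps the side, moves to each adjacent height with probability
$1/4$, and otherwise stays where it is.

Let $U$ and $W$ be disjoint sets of size $\nu=\lambda p^{20}$, and fix distinct
\emph{roots} $s_1,\dots,s_N\in U$. A labeling of $U$ or $W$ is \emph{balanced}
if it uses all labels equally often. For balanced $\alpha:U\to\Lambda$ and
$\beta:W\to\Lambda$, put
\[
\kappa(u,w)=\lambda\,Q(\alpha(u),\beta(w)).
\]
Then $\kappa\le\lambda$, and $\kappa$ has mean $1$ in each variable when the
other is fixed. Let $m=\nu^2$ and let $\PP_0$ be the uniform distribution on
pairs $(x,y)\in U^m\times W^m$. Let $\PP_{\alpha\beta}$ have density
$\prod_{e=1}^m\kappa(x_e,y_e)$ with respect to $\PP_0$. We view $(x,y)$ as a
bipartite multigraph $M$ whose $e$th edge joins $x_e$ to $y_e$.

In the \emph{hidden layers problem}, $(\alpha,\beta)$ is a uniformly random pair
of balanced labelings, conditioned on all roots having height $L$. Then $(x,y)$
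is drawn from $\PP_{\alpha\beta}$. The \emph{terminals} are the vertices of $U$
of height $0$. Let $Z=(Z_0,Z_1)$ list the terminals of each side. Alice receives
$x$, and Bob receives $y$ and $Z$. They must estimate $b_1+\dots+b_N$ to within
$\sqrt N/100$, where $b_j$ is the side of $s_j$.

A protocol may use public coins. It has a fixed order of speakers and fixed
positive message lengths, and its output is determined by the transcript and the
coins.

\begin{theorem}\label{thm:comm}
Suppose a protocol with $R$ messages and $C$ bits in total, where
$\log p\le C\le p^{1/4}$, solves the hidden layers problem with probability at
least $3/5$. If $p$ is sufficiently large, then
\[
R>D:=\frac{L^2}{64\ln p}\qquad\text{and}\qquad C>\frac{NL^2}{1000}.
\]
\end{theorem}

The proof has three parts. First, information that is spread over many
coordinates of $x$ says almost nothing about their labels. Second, it follows
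that a protocol in effect exposes only a forest in $M$, with $O(C/\log p)$ edges
and with depth at most $R$ around each root. Third, a tree of depth at most $D$
around a root almost never contains a terminal, so the side of that root stays
unknown.

\subsection{Spread Functions and Random Labels}

All norms and expectations in this subsection refer to uniform measures unless
stated otherwise. Everything applies to $W$ as well as to $U$.

For a function $\varphi$ on $U^I$, let $E_j$ average over coordinate $j$ and put
$\Delta_j=\mathrm{Id}-E_j$. The functions
$\varphi^{=S}=\prod_{j\in S}\Delta_j\prod_{j\notin S}E_j\,\varphi$ are
orthogonal and sum to $\varphi$. Put $\varphi^{=d}=\sum_{|S|=d}\varphi^{=S}$.
For $J\subseteq I$ and $a\in U^J$, define a function on $U^{I\setminus J}$ by
$\partial_{J,a}\varphi=(\prod_{j\in J}\Delta_j\varphi)(a,\cdot)$.

Call $f:U^I\to[0,2^p]$ \emph{spread} if
\[
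\E[f\mid x_J=a]\le p^{|J|}\qquad\text{for all }J\subseteq I\text{ and }a\in U^J.
\]
In particular $\E f\le1$. If $f$ is spread, then so are its averages over any
coordinates, and so is $p^{-|J|}f(a,\cdot)$.

The next two lemmas are weak forms of inequalities from~\cite{KLLM,KLM}. We
include short proofs.

\begin{lemma}\label{lem:hyper}
Let $\mathsf T=\prod_j\big(E_j+\frac1{p+1}\Delta_j\big)$. Every function
$\varphi$ from $U^I$ to a Euclidean space satisfies
$\|\mathsf T\varphi\|_p^p\le\sum_{J\subseteq I}\E_a\|\partial_{J,a}\varphi\|_2^p$.
\end{lemma}

\begin{proof}
For vectors $u$ and $v$, Taylor's theorem gives
\[
|u+v|^p\le|u|^p+p|u|^{p-2}\langle u,v\rangle
+\tfrac{p^2}2(|u|+|v|)^{p-2}|v|^2 .
\]
Take $v=z/(p+1)$. If $|v|\le|u|/p$, the last term is at most
$\frac p2|u|^{p-2}|z|^2$. Otherwise $|u|+|v|\le|z|$, and it is at most $|z|^p$.
So a random vector $z$ of mean zero satisfies
\begin{equation}\label{eq:one}
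\E\big|u+\tfrac z{p+1}\big|^p\le(|u|^2+\E|z|^2)^{p/2}+\E|z|^p .
\end{equation}

We use induction on $|I|$, the case $I=\emptyset$ being trivial. Pick $j\in I$.
Let $x'$ denote the other coordinates and $\mathsf T'$ the operator on them.
Apply~\eqref{eq:one} with $u=\mathsf T'E_j\varphi$ and
$z=\mathsf T'\Delta_j\varphi$ to get
\[
\|\mathsf T\varphi\|_p^p\le
\E_{x'}\big(\E_{x_j}|\mathsf T'\varphi|^2\big)^{p/2}
+\E_{x_j}\E_{x'}|\mathsf T'\Delta_j\varphi|^p .
\]
For the first term, apply the induction hypothesis to
$x'\mapsto\varphi(x',\cdot)$, whose values lie in the Euclidean space of
functions of $x_j$. This gives the summands with $j\notin J$. For the second
term, apply it with each value of $x_j$ fixed. This gives those with $j\in J$.
\end{proof}

\begin{lemma}\label{lem:level}
If $f$ is spread, then $\|f^{=d}\|_2\le(4p)^d$ for all $d\ge0$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being clear. Put $\varphi=f^{=d}$ and
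suppose $\|\varphi\|_2>(4p)^d$. We have $\partial_{J,a}\varphi=0$ for $|J|>d$,
and otherwise $\partial_{J,a}\varphi=(\partial_{J,a}f)^{=d-|J|}$. Expanding
$\prod_{j\in J}(\mathrm{Id}-E_j)$ writes $\partial_{J,a}f$ as a sum, over
$J'\subseteq J$, of $\pm p^{|J'|}$ times a spread function. So for
$1\le|J|\le d$,
\[
\|\partial_{J,a}\varphi\|_2\le(p+1)^{|J|}(4p)^{d-|J|}\le\|\varphi\|_2 .
\]
Orthogonality gives
$\sum_J\E_a\|\partial_{J,a}\varphi\|_2^2=2^d\|\varphi\|_2^2$. Hence
Lemma~\ref{lem:hyper} yields $\|\varphi\|_p\le2^{d/p}(p+1)^d\|\varphi\|_2$. By
H\"older's inequality,
\[
\|\varphi\|_2^2=\E[f\varphi]\le(\E f)^{1-1/p}\big(\E[f|\varphi|^p]\big)^{1/p}
\le2\|\varphi\|_p .
\]
Thus $\|\varphi\|_2\le2\cdot2^{d/p}(p+1)^d\le(4p)^d$, a contradiction.
\end{proof}

For a balanced labeling $\alpha$, define $f_\alpha$ on $\Lambda^I$ by
\[
f_\alpha(\xi)=\E[f(x)\mid\alpha(x_e)=\xi_e\text{ for all }e\in I].
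\]
Say that $\alpha$ \emph{flattens} $f$ if
$\|f_\alpha(\xi_H,\cdot)-\E f\|_2\le1/p$ for every $H\subseteq I$ with
$\lambda|H|\le p$ and every $\xi_H\in\Lambda^H$.

\begin{lemma}\label{lem:flat}
A spread function is flattened by all but a $p2^{-p}$ fraction of the balanced
labelings.
\end{lemma}

\begin{proof}
Put $w_d(\alpha)=\|f_\alpha^{=d}\|_2^2$ for $1\le d<p$, and
$w_p(\alpha)=\sum_{d\ge p}\|f_\alpha^{=d}\|_2^2$. We first show that $\alpha$
flattens $f$ if $w_d(\alpha)\le p^{-4d}$ for all $1\le d\le p$.

Identify $\Lambda$ with a cyclic group and expand in the characters of
$\Lambda^H$. A function of degree $d$ involves at most
$(1+\lambda|H|)^d\le(p+1)^d$ of them. Any function involves at most
$\lambda^{|H|}\le(p+1)^p$. By the Cauchy--Schwarz inequality, fixing $\xi_H$
multiplies the norm by at most the square root of this number. So
\[
\|f_\alpha(\xi_H,\cdot)-\E f\|_2\le\sum_{d=1}^p(p+1)^{d/2}p^{-2d}\le1/p .
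\]

Now fix $d\le p$, and suppose the set
$\mathcal B=\{\alpha:w_d(\alpha)>p^{-4d}\}$ has measure at least $2^{-p}$. Let
$\alpha,\alpha'$ be independent and uniform in $\mathcal B$. Let $\Pi_\alpha$ be
the orthogonal projection of $L^2(U)$ onto the functions of mean zero that
depend only on $\alpha(u)$. Let $\theta$ be the operator norm of
$\E\,\Pi_\alpha^{\otimes d}$. Regarding $f^{=S}$ as a function on $U^S$, we have
$\|f_\alpha^{=S}\|_2^2=\langle f^{=S},\Pi_\alpha^{\otimes|S|}f^{=S}\rangle$.
Therefore
\begin{equation}\label{eq:wd}
\E\,w_d(\alpha)\le\theta\,(4p)^{2d}.
\end{equation}
For $d<p$ this uses Lemma~\ref{lem:level}. For $d=p$ it uses
$\Pi_\alpha^{\otimes|S|}\preceq\Pi_\alpha^{\otimes p}\otimes\mathrm{Id}$ and
$\|f\|_2^2\le2^p$.

The operator norm is at most the Hilbert--Schmidt norm, so
$\theta^2\le\E(\tr\Pi_\alpha\Pi_{\alpha'})^d$. With
$n_{cc'}=|\alpha^{-1}(c)\cap\alpha'^{-1}(c')|$, we have
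\[
\tr\Pi_\alpha\Pi_{\alpha'}
=\lambda^2\sum_{c,c'\in\Lambda}\Big(\frac{n_{cc'}}\nu-\frac1{\lambda^2}\Big)^2 .
\]
For two uniform balanced labelings, $n_{cc'}$ is hypergeometric with mean
$\nu/\lambda^2$. By Hoeffding's inequality it deviates by more than $p\sqrt\nu$
with probability at most $2e^{-2p^2}$. Conditioning on
$\mathcal B\times\mathcal B$ multiplies probabilities by at most $4^p$. If no
such deviation occurs, the trace is at most $\lambda^4p^2/\nu\le p^{-16}$. It is
always at most $\lambda$. Hence
\[
\theta^2\le p^{-16d}+4^p\cdot2\lambda^2e^{-2p^2}\lambda^d\le4p^{-16d}.
\]
Now~\eqref{eq:wd} gives $\E\,w_d(\alpha)\le2(16p^{-6})^d<p^{-4d}$, contrary to
the definition of $\mathcal B$. A union bound over $d$ finishes the proof.
\end{proof}

\subsection{A Protocol Exposes a Forest}

Fix a deterministic protocol with $R$ messages and $C$ bits, where
$\log p\le C\le p^{1/4}$. For each value of $Z$ we refine its partition of
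$U^m\times W^m$ into rectangles. The refinement is used only in the analysis.

A \emph{state} $\sigma$ consists of a rectangle $X\times Y$ and sets
$F_A,F_B\subseteq[m]$, such that $x_{F_A}$ is constant on $X$ and $y_{F_B}$ is
constant on $Y$. Let $\mu(X)=|X|/\nu^{m-|F_A|}$, and regard $f=1_X/\mu(X)$ as a
function of the coordinates outside $F_A$. Define $\mu(Y)$ and $g=1_Y/\mu(Y)$ in
the same way. Initially the rectangle is the whole space and
$F_A=F_B=\emptyset$.

When Alice speaks, first split $X$ according to her message. Then split each
part by the density-restoring procedure of~\cite{GPW}, as follows. Let $X'$ be
what remains of the part. Choose, by a fixed rule, a maximal
$J\subseteq[m]\setminus F_A$ for which some $a$ satisfies
\[
\Pr_{x\in X'}[x_J=a]\ge(p/\nu)^{|J|}.
\]
The empty set qualifies, so such a $J$ exists. Remove $\{x\in X':x_J=a\}$ as a
new part, with fixed set $F_A\cup J$, and repeat. By maximality, the function
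$f$ of each new part satisfies the conditional expectation bounds in the
definition of a spread function. Bob's messages are treated in the same way.

The \emph{potential} of a state is
\[
\Psi=\mu(X)\,\mu(Y)\,p^{-|F_A|-|F_B|}.
\]
A state is \emph{tame} if $\Psi\ge2^{-16C}$. In a tame state, $f$ and $g$ are
spread and
\[
|F_A|+|F_B|\le q:=16C/\log p .
\]
The \emph{exposed graph} $\Gamma$ has vertex set $U\cup W$ and the edges
$x_ey_e$ for $e\in F_A\cap F_B$. Put
\[
\kappa(\sigma)=\prod_{e\in F_A\cap F_B}\kappa(x_e,y_e).
\]
A final state is \emph{clean} if it is tame, $\Gamma$ is a forest, the roots lie
in different trees, and the tree of each root lies within distance $R$ of that
root in $\Gamma$.

\begin{lemma}\label{lem:forest}
Let $\pi$ be a distribution on pairs of balanced labelings with density at most
$2^{p/4}$ relative to the uniform one. Draw $(\alpha,\beta)$ from $\pi$ and
$(x,y)$ from $\PP_{\alpha\beta}$. Let $\PP_\pi$ be the joint law of $\alpha$,
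$\beta$ and the final state $\sigma$. Define a measure by
\[
\PI_\pi(\alpha,\beta,\sigma)=\pi(\alpha,\beta)\,\PP_0(\sigma)\,\kappa(\sigma)
\]
if $\sigma$ is a clean final state for the terminals $Z$ of $\alpha$, and by $0$
otherwise. Then $\|\PP_\pi-\PI_\pi\|_1=o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: all states are tame with high probability.}
Fix $\alpha$ and $\beta$, and hence $Z$. We first work under $\PP_0$. A message
of $c$ bits multiplies $\Psi$ by the relative size $\theta$ of the part it
selects, and the conditional mean of $\theta^{-3/4}$ is at most $2^c$. In the
restoring procedure, let $\tau_i$ be the fraction that remains before the $i$th
part is removed. This part has probability $\tau_i-\tau_{i+1}$, and it
multiplies $\Psi$ by at least $\tau_i$. Also
\[
\sum_i(\tau_i-\tau_{i+1})\tau_i^{-3/4}\le\int_0^1\tau^{-3/4}\,d\tau=4 .
\]
So after any number of messages, $\E_0\Psi^{-3/4}\le2^C4^R\le2^{3C}$.

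Under $\PP_{\alpha\beta}$ the vector $y$ is uniform. Given $y$, the coordinates
of $x$ are independent, with point masses at most $\lambda/\nu$. Keeping only
the constraints on $y$ and on $x_{F_A}$, we get
$\PP_{\alpha\beta}(\sigma)\le\lambda^{|F_A|}\PP_0(\sigma)/\mu(X)$. The geometric
mean of this bound and the symmetric one gives
$\PP_{\alpha\beta}(\sigma)\le\Psi^{-1/2}\PP_0(\sigma)$. Thus the state after a
given message fails to be tame with probability at most
\[
\E_0\big[\Psi^{-1/2};\ \Psi<2^{-16C}\big]\le2^{-4C}\,\E_0\Psi^{-3/4}\le2^{-C}.
\]
The sum over all messages is at most $C2^{-C}=o(1)$.

\smallskip\noindent
\emph{Step 2: almost all labelings flatten all tame states.}
Call $(\alpha,\beta)$ \emph{regular} if, in every tame state for its $Z$, the
labeling $\alpha$ flattens all the functions $p^{-|J|}f(a,\cdot)$ with
$|J|\le2$, and $\beta$ flattens the corresponding functions for $g$.

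Fix a prefix of a transcript. The sets $X$ that can accompany it are disjoint,
and their definition does not involve $Z$. In a tame state, $X$ has measure at
least $2^{-16C}\nu^{-q}=2^{-O(C)}$ in $U^m$. So only $2^{O(C)}$ sets $X$ occur
in tame states, over all transcripts and all $Z$. Each gives at most
$(1+m\nu)^2=2^{O(C)}$ functions. For each fixed $\alpha$, the same count applies
to Bob's functions, which do not depend on $\beta$. By Lemma~\ref{lem:flat}, the
fraction of irregular pairs is at most $2^{O(C)}p2^{-p}\le2^{-p/2}$. Their
probability under $\pi$ is at most $2^{-p/4}$.

\smallskip\noindent
\emph{Step 3: the probability of a tame state.}
Fix a regular pair and a tame state. Put $H_A=F_B\setminus F_A$ and
$H_B=F_A\setminus F_B$. We have
\[
\PP_{\alpha\beta}(\sigma)=\PP_0(\sigma)\,\kappa(\sigma)\;
\E\Big[f(x)g(y)\prod_{e\notin F_A\cap F_B}\kappa(x_e,y_e)\Big],
\]
where the expectation is over uniform values of the unfixed coordinates.

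The product is a probability density that depends only on the labels of these
coordinates. So the expectation equals $\E[f_\alpha(\xi)g_\beta(\zeta)]$, where
$\xi$ and $\zeta$ are the label vectors drawn with this density. Condition on
$\xi_{H_A}$ and $\zeta_{H_B}$. The rest of $\xi$ is then uniform, and so is the
rest of $\zeta$, although the two are dependent. Since $\lambda q\le p$,
flattening and the Cauchy--Schwarz inequality show that the expectation is
within $2/p+1/p^2$ of $\E f\,\E g=1$. Hence
\begin{equation}\label{eq:rect}
\PP_{\alpha\beta}(\sigma)=(1\pm3/p)\,\PP_0(\sigma)\,\kappa(\sigma).
\end{equation}

Let $J\subseteq H_A$ with $|J|\le2$. The same argument applies to
$p^{-|J|}f(a,\cdot)$, whose mean is at most $1$. It bounds the probability of
$\sigma\cap\{x_J=a\}$ by
$(1+3/p)(\lambda p/\nu)^{|J|}\,\PP_0(\sigma)\kappa(\sigma)$. So, whenever
$\sigma$ has positive probability,
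\begin{equation}\label{eq:point}
\PP_{\alpha\beta}[x_J=a\mid\sigma]\le2p^{-19|J|}.
\end{equation}

\smallskip\noindent
\emph{Step 4: the exposed graph grows by leaves.}
Suppose Alice is about to speak in a tame state. A \emph{collision} occurs if
two of the vertices $x_e$, $e\in H_A$, coincide, or if one of them is a root or
is not isolated in $\Gamma$. By~\eqref{eq:point}, for a regular pair this has
conditional probability at most
\[
2q^2\nu p^{-38}+2q(q+N)p^{-19}\le p^{-10}.
\]
Alice's turn does not change $F_B$, so every edge that it adds to $\Gamma$ has
its index in $H_A$. If there is no collision, these edges attach distinct,
previously isolated, non-root vertices of $U$ as leaves. The same holds for Bob,
with $W$ in place of $U$. Such a turn creates no cycle, joins no two roots, and
increases the depth of a root's tree by at most one. Together with Steps 1
and~2, this shows that with $\PP_\pi$-probability $1-o(1)$ the pair is regular
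and the final state is clean.

On that event, $\PP_\pi$ and $\PI_\pi$ agree up to a factor $1\pm3/p$
by~\eqref{eq:rect}. A clean state has $\kappa(\sigma)\le\lambda^q\le2^{16C}$, so
irregular pairs have $\PI_\pi$-mass at most $2^{16C}2^{-p/4}=o(1)$. The lemma
follows.
\end{proof}

\subsection{Shallow Trees Miss the Terminals}

A chain of $D$ steps rarely travels from height $L$ to height $0$. This alone is
not enough, because the protocol chooses which tree to expose, and knowing that
many of its vertices are not terminals pushes their heights upward.

To bound this effect we use the four functions theorem of Ahlswede and
Daykin~\cite{AD} in the following form. Suppose a measure $\omega$ on a finite
distributive lattice satisfies
$\omega(\eta)\omega(\eta')\le\omega(\eta\wedge\eta')\omega(\eta\vee\eta')$ for
all $\eta,\eta'$. Then all subsets $\mathcal A,\mathcal B$ satisfy
$\omega(\mathcal A)\omega(\mathcal B)\le
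\omega(\mathcal A\wedge\mathcal B)\,\omega(\mathcal A\vee\mathcal B)$, where
$\mathcal A\wedge\mathcal B$ and $\mathcal A\vee\mathcal B$ are the sets of
pairwise meets and joins.

Write $Q_0$ for the chain that $Q$ induces on heights.

\begin{lemma}\label{lem:tree}
Consider a tree with at most $p$ vertices, all within distance $D$ of a vertex
$v$. Let $\omega$ be the distribution on height assignments $\eta$ proportional
to the product of $Q_0(\eta(u),\eta(w))$ over the edges $uw$. Let $S_0$ and
$S_+$ be disjoint vertex sets with $S_0\ne\emptyset$. Let $\mathcal O$ be the
event that $\eta=0$ on $S_0$ and $\eta>0$ on $S_+$. Then
$\omega(\eta(v)=L\mid\mathcal O)\le3p^{-4}$.
\end{lemma}

\begin{proof}
For $i<i'$ and $j<j'$ we have $Q_0(i,j')Q_0(i',j)\le Q_0(i,j)Q_0(i',j')$.
Indeed, the left side vanishes unless $i=j$ and $i'=j'=i+1$. In that case it is
$1/16$, and the right side is at least $1/4$. So $\omega$ satisfies the
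hypothesis above for pointwise minimum and maximum.

Pick $z\in S_0$ and put
\[
\mathcal A=\mathcal O\cap\{\eta(v)=L\},\qquad
\mathcal B=\{\eta(z)=L/2\text{ and }\eta>0\text{ everywhere}\}.
\]
Then $\mathcal A\wedge\mathcal B\subseteq\mathcal O$ and
$\mathcal A\vee\mathcal B\subseteq\{\eta(z)=L/2,\ \eta(v)=L\}$.

Under $\omega$, the height $\eta(z)$ is uniform, and the heights along any path
from $z$ follow $Q_0$. Such a path has at most $2D$ edges. The chain started at
$L/2$ is a martingale until it reaches $\{0,L\}$. By Azuma's inequality, it gets
there within $2D$ steps with probability at most
$\delta=2e^{-L^2/(16D)}=2p^{-4}$. Hence
\[
\omega(\mathcal B)\ge\frac{1-p\delta}{L+1},\qquad
\omega(\mathcal A\vee\mathcal B)\le\frac\delta{L+1}.
\]
It follows that
$\omega(\mathcal A)/\omega(\mathcal O)\le\delta/(1-p\delta)\le3p^{-4}$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:comm}]
Fix the public coins so that the success probability is still at least $3/5$.
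Suppose that $R\le D$ or $C\le NL^2/1000$. In a clean state, call a root
\emph{shallow} if its tree lies within distance $D$ of it. If $R\le D$, every
root is shallow. If $C\le NL^2/1000$, then $\Gamma$ has at most $q/2\le ND/2$
edges. In both cases at least $N/2$ roots are shallow.

Let $\pi$ be the distribution of labelings in the problem. For a root $v$, let
$\pi_v$ be defined in the same way but without the condition on the height of
$v$. Each condition has probability at least $1/\lambda$ given any of the
others. So these distributions have density at most $\lambda^N\le2^{p/4}$, and
Lemma~\ref{lem:forest} applies to all of them. We also have the pointwise bound
\begin{equation}\label{eq:compare}
\PI_\pi\le\lambda\cdot1[v\text{ has height }L]\cdot\PI_{\pi_v}.
\end{equation}

We next describe these measures conditioned on $(Z,\sigma)$. Let $S$ consist of
the roots and the non-isolated vertices of $\Gamma$, so that $|S|\le p$. Each
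label is used $p^{20}$ times in $U$ and in $W$. Therefore, for uniform balanced
labelings conditioned on $Z$, all labelings of $S$ consistent with $Z$ have the
same probability up to a factor $1+o(1)$. The weight $\kappa(\sigma)$ is
proportional to the product of $Q$ over the edges of $\Gamma$. So, up to a
pointwise factor $1+o(1)$, the labels of $S$ have the following law.
\begin{itemize}
\item[$(*)$] Different trees are independent. Each carries the stationary chain
$Q$ indexed by the tree, conditioned on agreeing with $Z$ at its vertices in $U$
and on the height of its root, if that height is prescribed.
\end{itemize}

Let $\mathcal E_v$ be the event that $v$ is shallow and its tree contains a
terminal. This event is determined by $(Z,\sigma)$. Under $\PI_{\pi_v}$, given
any such $(Z,\sigma)$, the root $v$ has height $L$ with probability at most
$4p^{-4}$, by $(*)$ and Lemma~\ref{lem:tree}. By Lemma~\ref{lem:forest}, the
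total mass of $\PI_{\pi_v}$ is at most $2$. So~\eqref{eq:compare} gives
$\PI_\pi(\mathcal E_v)\le8\lambda p^{-4}$. The sum over all roots is $o(1)$.

Thus, outside a set of $\PI_\pi$-mass $o(1)$, at least $N/2$ roots have no
terminal in their trees. For such a tree, the conditions in $(*)$ involve only
heights. The sides of these roots are therefore independent fair coins under
$(*)$, and they are independent of the other sides.

The output is determined by $(Z,\sigma)$, so success requires $\sum_jb_j$ to lie
in a given interval of length $\sqrt N/50$. If $N<2500$, this interval contains
at most one integer. Otherwise it contains at most $\sqrt N/25$ integers, each
of probability at most $\sqrt{2/N}$. In both cases its probability under $(*)$
is at most $1/2$. By Lemma~\ref{lem:forest}, the protocol succeeds with
probability at most $1/2+o(1)$, a contradiction.
\end{proof}

\section{Lower Bounds in the $k$-Machine and Streaming Models}\label{sec:lower}

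\subsection{The Graph}

Put $p=\lfloor n^{1/64}\rfloor$, so that $n^{0.3}\le\nu\le n^{1/3}$. Let
$1\le\ell=O(\log n)$. We turn an input $(x,y,Z)$ into an $n$-vertex graph $G$.

The \emph{junctions} of $G$ are the vertices of $U\cup W$, a vertex $v_e$ for
each $e\in[m]$, two \emph{hubs} $h_0$ and $h_1$, and a supply of \emph{dead
ends} of degree one. A \emph{wire} is a path with $2\ell$ new interior vertices
between two junctions. Its two points of attachment are called \emph{ports}.
\begin{itemize}
\item Alice wires $x_e$ to $v_e$ for each $e$. She adds wires to dead ends until
each $u\in U$ has exactly $2\nu$ of her wires.
\item Bob wires $y_e$ to $v_e$ for each $e$, and pads each $w\in W$ to $2\nu$
wires in the same way.
\item Bob also attaches $\nu$ wires to each $u\in U$. They lead to $h_i$ if
$u\in Z_i$, and to dead ends if $u$ is not a terminal.
\end{itemize}
We add a seed $s$ adjacent to the $N$ roots, and the edge $h_0h_1$. So far there
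are $O(\ell\nu^2)=o(n)$ vertices. The remaining vertices become leaves, divided
as evenly as possible between the hubs. A hub and its leaves form its
\emph{star}.

The numbers of dead ends, and of ports at each junction, do not depend on the
input. A player's input determines only a perfect matching between two fixed
sets of that player's ports. If a vertex has degree above $2\nu$ in $M$, the
player uses an arbitrary matching instead.

Call the input \emph{typical} if every vertex $v$ of $M$ has two properties. Its
degree lies in $[\nu/2,2\nu]$, and the label across a uniformly random edge at
$v$ is within total variation distance $\nu^{-1/3}$ of a $Q$-step from the label
of $v$. The number of edges from a vertex with label $c$ to vertices with label
$c'$ is binomial with mean $\nu Q(c,c')$. So Chernoff bounds show that the input
is typical with probability $1-o(1)$.

\begin{lemma}\label{lem:walk}
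There is a constant $c_1$ such that the following hold for every typical input.
\begin{enumerate}
\item The graph $G$ is connected and has diameter $O(\ell L)$.
\item From any vertex, the walk on $G-s$ reaches a hub in at most
$c_1\ell^2L^2$ expected steps. From $s_j$, the first hub it reaches is
$h_{b_j}$.
\item A step of the walk on $G$ enters $s$, or leaves a star, with probability
$O(n^{-0.3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
In $M$, each vertex of positive height has a lower neighbor, and each vertex of
$W$ of height $0$ is adjacent to a terminal. This proves the first claim. A root
has degree above $\nu$, and a hub has at least $n/3$ leaves and at most $\nu^2$
other neighbors. This proves the third claim. The edges of $M$ preserve sides,
which identifies the first hub.

It remains to bound the hitting time. From a junction of $G-s$ other than a hub,
the first wire to be completely traversed is uniform, and this takes
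$(2\ell+1)^2$ expected steps. From $v\in U\cup W$, after at most two traversals
the walk has returned to $v$, crossed an edge of $M$, or reached a hub. Call the
last two outcomes \emph{moves}. A move occurs with probability at least $1/12$,
so each move takes $O(\ell^2)$ expected steps. A move within $M$ uses a uniform
edge at $v$. A move from a terminal goes to a hub with probability at least
$1/2$.

The chain $Q_0$ reaches $0$ in $O(L^2)$ expected steps, and then stays there for
another step with probability $3/4$. Moves within $M$ alternate between $U$ and
$W$, and $L^2\nu^{-1/3}=o(1)$. Coupling their heights with $Q_0$, we see that
from any start a hub is reached within $O(L^2)$ moves with probability
$\Omega(1)$. So the expected number of moves is $O(L^2)$.
\end{proof}

\subsection{Simulating the Random Partition}

An edge is known to the homes of both its ends, and the partition must be
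independent of the graph. The wires let two players meet these requirements
while keeping their inputs almost private.

\begin{lemma}\label{lem:simulate}
Let $\ell=\lceil30\log n\rceil$. Using public coins, Alice and Bob can simulate
$T$ rounds of a $k$-machine algorithm on $G$, with uniformly random IDs and a
random partition. The simulation uses $2T+2$ messages and
$O(Tk^2\log n+\log^2n)$ bits, and it fails with probability $o(1)$.
\end{lemma}

\begin{proof}
Alice runs $\lfloor k/2\rfloor$ of the machines and Bob runs the others. The
\emph{color} of a vertex is the player who runs its home. Colors are
independent, and each has probability at least $1/3$.

Scan the interior of each wire from both ports. In each direction, stop at the
first two consecutive vertices that have the color of the wire's owner, and cut
the edge between them. Each scan ends within $\ell$ vertices except with
probability $(8/9)^{\lfloor\ell/2\rfloor}\le n^{-2}$. If some scan does not, the
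simulation fails. Otherwise each wire falls into two \emph{stubs} and a
\emph{middle piece}.

The color sequences seen by the scans are independent over the ports, and their
law does not depend on the matchings. Given these sequences, the length of each
middle piece is determined by the two ports of its wire. Its end vertices have
the owner's color, and its other vertices have fresh independent colors.

The players may therefore sample in the following order.
\begin{enumerate}
\item Public coins give every port its colored stub.
\item Each player announces how many of his or her middle pieces have each
length. This takes $O(\ell\log n)$ bits.
\item Public coins color that many pieces of each length, and all vertices
outside the wires. They give each vertex a uniform home of its color, and they
assign uniformly random distinct IDs.
\item Each player privately assigns his or her middle pieces to the wires that
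need those lengths, without regard to the coins of the previous step. The player
then restores the cut edges.
\end{enumerate}
Outside the failure event, this produces the correct joint law of the graph, the
IDs and the homes.

Everything is public except the cut edges, and both ends of a cut edge have
their homes on its owner's machines. So each player knows the whole input of his
or her machines. One round is simulated by one message of $O(k^2\log n)$ bits in
each direction.
\end{proof}

\subsection{Long Walks}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $\ell=\lceil30\log n\rceil$. Let $L$ be the largest even integer with
$2c_1\ell^2L^2\lceil\log n\rceil\le t/4$, so that $L^2=\Theta(t/\log^3n)$. Put
$N=\lfloor(800\epsilon)^{-2}\rfloor$ if $\epsilon\le10^{-5}$, and $N=1$
otherwise. Then $N=\Theta(\epsilon^{-2})$ and $\lambda,N\le p^{1/4}$.

Consider a typical input. The diameter of $G$ is
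$O(\sqrt{t/\log n})$, which is at most $\sqrt t$. The walk from $s$ first steps
to a uniform root $s_j$. Apply Lemma~\ref{lem:walk} and Markov's inequality to
$\lceil\log n\rceil$ successive blocks of $2c_1\ell^2L^2$ steps. Except with
probability $O(tn^{-0.3})$, the walk reaches $h_{b_j}$ at a step $\tau\le t/2$
and stays in its star up to step $2t$.

The Poisson length $K$ is independent of the trajectory. It lies in $[t/2,2t]$
except with probability $e^{-\Omega(t)}$, and it is even with probability
$(1+e^{-2t})/2$. Outside the exceptional events, the walk ends at $h_{b_j}$ if
$K-\tau$ is even, and at a leaf otherwise. Therefore
\begin{equation}\label{eq:value}
\hk(h_1)=\frac1{2N}\sum_{j=1}^Nb_j\pm o(\epsilon).
\end{equation}

Suppose the algorithm uses $T$ rounds. We may assume
$T\le t(1+\epsilon^{-2}k^{-2})$. The players simulate it by
Lemma~\ref{lem:simulate}. If $\epsilon\le10^{-5}$, the player who runs the home
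of $h_1$ announces $\hka(h_1)$ to within $\epsilon$. By~\eqref{eq:value}, this
determines $\sum_jb_j$ to within $8\epsilon N\le\sqrt N/100$. If
$\epsilon>10^{-5}$, then $N=1$, and comparing $\hka(h_1)$ with $1/4$ determines
$b_1$.

This protocol succeeds with probability at least $2/3-o(1)$. It has $R\le2T+4$
messages and
\[
C=O(Tk^2\log n+\log^2n)=O(n^{3\gamma}\log n)
\]
bits, so $C\le p^{1/4}$. The first bound of Theorem~\ref{thm:comm} gives
\[
T=\Omega(L^2/\log n)=\Omega(t/\log^4n).
\]
In particular $T=\Omega(\log n)$, so $C=O(Tk^2\log n)$. The second bound now
gives
\[
T=\Omega\Big(\frac{NL^2}{k^2\log n}\Big)
=\Omega\Big(\frac t{\epsilon^2k^2\log^4n}\Big).
\]
The two bounds together prove the theorem.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:stream}]
Take $N=\ell=1$, and let $L$ be the largest even integer with $c_1L^2\le t/20$.
For a typical input, Lemma~\ref{lem:walk} and Markov's inequality show that the
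$t$-step walk from $s$ ends in the star of $h_{b_1}$ with probability at least
$0.9-o(1)$. So the sampled vertex reveals $b_1$ with probability at least
$0.8-o(1)$.

Name the interior vertices of each wire after its port in $U\cup W$. Present
Alice's wires first and then all other edges. By exchanging the memory contents,
the players simulate $T\le t$ passes with $2T$ messages and $O(tn^\gamma)$ bits,
which is at most $p^{1/4}$. Theorem~\ref{thm:comm} gives
$T=\Omega(L^2/\log n)=\Omega(t/\log n)$.
\end{proof}

\subsection{Short Walks}

For small $t$ there is no time to cross a long wire. We use instead the
following result of Chakrabarti and Regev~\cite[Theorem~2.7]{CR}. Let Alice and
Bob hold independent uniform strings in $\{0,1\}^{N'}$. They must answer $0$ if
the Hamming distance is at most $N'/2-\sqrt{N'}$, and $1$ if it exceeds
$N'/2+\sqrt{N'}$. There is a constant $\delta_0>0$ such that doing so with error
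probability at most $\delta_0$ requires $\Omega(N')$ bits.

\begin{proof}[of Theorem~\ref{thm:tight}]
By Theorems~\ref{thm:lower} and~\ref{thm:upper}, only the lower bound for
$1\le t\le\log^5n$ remains. Let $N=\lfloor c/\epsilon^2\rfloor$ for a small
constant $c$, and let $x,y\in\{0,1\}^N$. Take vertices $u_i$, $h_i$ and
$v^i_{j,1},\dots,v^i_{j,4}$ for $i\in\{0,1\}$ and $j\in[N]$, with the edges
\[
u_iv^i_{j,1},\qquad v^i_{j,1}v^{i\oplus x_j}_{j,2},\qquad v^i_{j,2}v^i_{j,3},
\qquad v^i_{j,3}v^{i\oplus y_j}_{j,4},\qquad v^i_{j,4}h_i .
\]
Join $h_0$ to $h_1$, and divide the remaining vertices evenly between them as
leaves. The seed $s=u_0$ is the center of $N$ paths of length five, and the
$j$th path ends at $h_{x_j\oplus y_j}$.

The first time $\tau$ at which the walk reaches a hub has a law that does not
depend on $N$, $x$ or $y$, and $\Pr[\tau=5]=1/16$. The path by which it arrives
is uniform and independent of $\tau$. Each later step leaves the star with
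probability $O(N/n)$. So, writing $d_H$ for Hamming distance,
\[
\hk(h_1)=a_t\,\frac{d_H(x,y)}N\pm O(tN/n),\qquad
a_t=\Pr[K\ge\tau\text{ and }K-\tau\text{ is even}].
\]
Here $a_t\ge\frac1{16}\Pr[K\ge5\text{ and }K\text{ is odd}]=\Omega(1)$,
uniformly for $t\ge1$.

Split the machines between the players as before, and draw the partition with
public coins. Call $j$ \emph{usable} if the four vertices $v^i_{j,1},v^i_{j,2}$
have Alice's color and the four vertices $v^i_{j,3},v^i_{j,4}$ have Bob's. These
events are independent and have probability at least $(2/9)^4>1/500$. So there
are at least $N'=\lfloor N/1000\rfloor$ usable indices except with probability
$O(1/N)$.

The players put their strings on the first $N'$ usable indices and public random
bits elsewhere. Then $x$ and $y$ are uniform and independent of the partition,
and each player can run his or her machines. The value $\hka(h_1)$ determines
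the distance between their strings to within $O(\epsilon N)$. This is less than
$\sqrt{N'}$ if $c$ is small enough. The error probability is at most
$\epsilon+O(1/N)$, which is at most $\delta_0$ if $\epsilon_0$ is small enough.

A $T$-round algorithm thus gives a protocol with $O(Tk^2\log n)+1$ bits, and
this number must be $\Omega(\epsilon^{-2})$. Hence $T\ge1$ and
$T=\Omega(1/(\epsilon^2k^2\log n))$. Since $t\le\log^5n$, we conclude that
$T=\Omega\big(t(1+\epsilon^{-2}k^{-2})/\log^6n\big)$.
\end{proof}

\end{document}
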